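# A SHORT PROOF OF THE EFFICIENCY CRITERION FOR KERNEL-SMOOTHED KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Janssen, Swanepoel and Veraverbeke (2020a) gave a criterion for a slight second smoothing to lower the minimized asymptotic mean integrated squared error (AMISE) of a kernel distribution function estimator. This note derives the criterion from one elementary identity and dominated convergence. The target distribution satisfies the usual smoothness condition, the kernels are symmetric densities with finite variance, and the initial kernel is square integrable. No kernel needs to be differentiable or to have monotone tails. The criterion is necessary and sufficient for improvement by every second kernel. For a fixed second kernel the same equivalence holds, except possibly when the two sides of the criterion are equal. An example shows that the published "only if" statement can fail in that case.

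*Key words:* Asymptotic mean integrated squared error, Gini mean difference, Kernel distribution function estimator, Kernel efficiency.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$. A kernel density $k$, with distribution function $K$, and a bandwidth $h>0$ define the estimator

$$\widehat F_h(x;K)=\frac1n\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big).$$

Smoothing $\widehat F_h(\cdot;K_0)$ again, with a kernel $k_1$ and bandwidth $ch$, produces

$$\int k_1(u)\,\widehat F_h(x-chu;K_0)\,du=\widehat F_h(x;K_c). \tag{1}$$

Here $K_c$ is the distribution function of $Y_0+cY_1$, where $Y_0$ and $Y_1$ are independent with densities $k_0$ and $k_1$. Integrals without limits are over the real line. Write

$$I(K)=\frac12\int K(z)\{1-K(z)\}\,dz,\qquad \mu_j(k)=\int z^jk(z)\,dz,\qquad R(k)=\int k^2(z)\,dz .$$

Theorem 1 of Janssen et al. (2020a) states that (1) has a smaller minimized AMISE than $\widehat F_h(\cdot;K_0)$, for all $c$ in some interval $(0,c_0]$, if and only if

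$$I(K_0)<R(k_0)\,\mu_2(k_0). \tag{2}$$

Besides the conditions of Section 2, they assume that $k_0$ has a bounded, almost everywhere continuous derivative and is ultimately monotone in the tails. Janssen et al. (2020b) treat the parallel question for densities.

Their proof, the only earlier one I know of, expands $K_0$ by Taylor's formula and truncates $I(K_c)$ to $[-T,T]$. It then takes limits in four terms and studies monotonicity in $T$. It also requires an interchange of the limits $c\to0$ and $T\to\infty$. The purpose of this note is to replace all these steps by an exact formula for $I(K_c)$, which needs no smoothness or tail monotonicity of $k_0$.

The published statement needs two clarifications. First, necessity of (2) holds when improvement is required for every $k_1$, but for a single $k_1$ it can fail if the two sides of (2) are equal (Example 1). Second, $c_0$ is written there as $c_0(k_0)$. In general it must also depend on $k_1$, although one value serves all $k_1$ supported in $[-1,1]$ (Remark 1).

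The ingredients of the new proof are classical. The quantity $4I(K)$ is Gini's mean difference (Yitzhaki, 2003); see Mohammed (2026) for recent work on its ratio to the standard deviation. The function $w\mapsto E|Z+w|$ used in the Appendix is, up to sign and reflection, the one-dimensional potential of the law of $Z$ (see e.g. Chacon, 1977). A related exact expression for $I(K)$, in terms of characteristic functions, is Lemma 1 of Chacón et al. (2014). It is not needed here.

## 2. Preliminaries

A *kernel* is a probability density that is symmetric about $0$ and has a finite second moment. Its support may be bounded or unbounded. The following conditions are used.

**(F)** $F$ is twice continuously differentiable, with density $f$, and $0<D(f):=\int (f')^2f<\infty$.

**(K)** $k_0$ and $k_1$ are kernels, and $R(k_0)<\infty$.

Under (F), the Cauchy–Schwarz inequality gives $\int|ff'|\le D(f)^{1/2}$. Hence $f$ is bounded and $0<R(f)<\infty$.

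The accuracy measure is the standard one (Azzalini, 1981; Swanepoel, 1988), as in Janssen et al. (2020a):

$$AMISE(\widehat F_h(\cdot;K))=\frac1{6n}-\frac{2h}{n}I(K)R(f)+\frac{h^4}{4}\mu_2^2(k)D(f).$$

Its minimum is attained at $h^3=2I(K)R(f)/\{n\mu_2^2(k)D(f)\}$ and equals

$$\frac1{6n}-\frac{3}{4^{1/3}}\left\{\frac{I(K)}{\mu_2(k)^{1/2}}\right\}^{4/3}\frac{R(f)^{4/3}}{D(f)^{1/3}}\,n^{-4/3}. \tag{3}$$

The efficiency of a kernel relative to the optimal uniform kernel (Swanepoel, 1988; Jones, 1990) is

$$KE(K)=\sqrt{12}\;I(K)/\mu_2(k)^{1/2}.$$

Section 3 compares minimized AMISEs and Section 4 compares efficiencies. Both rest on the following lemma, which is proved in the Appendix. Let $Y_1'$ be an independent copy of $Y_1$, and put $W=Y_1-Y_1'$, so that $EW^2=2\mu_2(k_1)$. Define

$$g(z)=\int k_0(y+z)k_0(y)\,dy,\qquad A(w)=\int_{-1}^1(1-|u|)\,g(wu)\,du .$$

**Lemma 1.** *Assume* (K). *For every $c>0$,*

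$$I(K_c)=I(K_0)+\frac{c^2}{4}\,E\big[W^2A(cW)\big]. \tag{4}$$

*Moreover, $0\le A(w)\le\min\{R(k_0),1/|w|\}$, and $A(w)\to R(k_0)$ as $w\to0$.*

## 3. Minimized AMISE comparison

Following Janssen et al. (2020a), let $\Theta_{h,0}$ and $\Theta_{h,0,1}(c)$ denote the AMISEs of $\widehat F_h(\cdot;K_0)$ and $\widehat F_h(\cdot;K_c)$. The inequality of interest is

$$\inf_{h>0}\Theta_{h,0,1}(c)<\inf_{h>0}\Theta_{h,0}. \tag{5}$$

**Theorem 1.** *Assume* (F), *and let $k_0$ be a kernel with $R(k_0)<\infty$. Then* (2) *holds if and only if, for every kernel $k_1$, there is a $c_0=c_0(k_0,k_1)>0$ such that* (5) *holds for all $0<c\le c_0$. More precisely, for all sufficiently small $c>0$:*

(i) *if $I(K_0)<R(k_0)\mu_2(k_0)$ and $k_1$ is any fixed kernel, then* (5) *holds;*

(ii) *if $I(K_0)>R(k_0)\mu_2(k_0)$ and $k_1$ is any fixed kernel, then* (5) *is strictly reversed;*

(iii) *if $I(K_0)=R(k_0)\mu_2(k_0)$ and $k_1(y)=\frac32(1+|y|)^{-4}$, then* (5) *is strictly reversed.*

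**Proof.** The equivalence follows from (i)–(iii). Put $R=R(k_0)$ and $a=I(K_0)/\mu_2(k_0)$, so that (2) reads $a<R$.

The density $k_c$ of $K_c$ has $\mu_2(k_c)=\mu_2(k_0)+c^2\mu_2(k_1)$. By (3), the right side of (5) minus the left side therefore has the sign of

$$\Delta(c):=I(K_c)-I(K_0)\left\{1+c^2\frac{\mu_2(k_1)}{\mu_2(k_0)}\right\}^{1/2}.$$

Inserting (4) and $\sqrt{1+v}=1+v/2+O(v^2)$ gives, as $c\to0$,

$$4\Delta(c)=c^2\,E\big[W^2\{A(cW)-a\}\big]+O(c^4). \tag{6}$$

Since $A$ is bounded and tends to $R$ at $0$, dominated convergence yields

$$4\Delta(c)/c^2\longrightarrow (R-a)\,EW^2 .$$

This proves (i) and (ii).

In case (iii) we have $a=R$. By Lemma 1, $A(cW)-a$ is never positive, and it is at most $-R/2$ when $|W|\ge x:=2/(Rc)$. The density in (iii) is a kernel, and for it

$$P(|W|\ge x)\ge 2P(Y_1\ge x)P(Y_1'\le0)=\tfrac12(1+x)^{-3}.$$

Hence (6) gives

$$4\Delta(c)\le-\frac{Rc^2x^2}{4(1+x)^3}+O(c^4)=-\frac{R^2c^3}{8}+O(c^4),$$

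which is negative for small $c$. ∎

## 4. Kernel efficiency

The definitions give $KE(K_c)-KE(K_0)=\sqrt{12}\,\Delta(c)/\mu_2(k_c)^{1/2}$, so the sign of $\Delta(c)$ also decides the comparison of efficiencies.

**Corollary 1.** *Let $k_0$ be a kernel with $R(k_0)<\infty$. Then* (2) *holds if and only if, for every kernel $k_1$, $KE(K_c)>KE(K_0)$ for all sufficiently small $c>0$. Statements* (i)–(iii) *of Theorem 1 also hold with this inequality in place of* (5).

The proofs above are complete without the rest of this section, which shows why the two clarifications in Section 1 are needed.

**Remark 1** (Dependence of $c_0$ on $k_1$). Suppose that (2) holds. Choose $\delta=\delta(k_0)>0$ such that $A(w)>a$ for $|w|\le\delta$. Because $\sqrt{1+v}\le1+v/2$, the remainder in (6) is nonnegative. If $k_1$ is supported in $[-1,1]$, then $|W|\le2$, so $\Delta(c)>0$ for $0<c\le\delta/2$. Thus $c_0$ depends only on $k_0$ for this class of second kernels.

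No single $c_0$ serves all kernels. Fix $c>0$, and let $k_1$ be the density of the mixture $(1-\varepsilon)N(0,\varepsilon)+\varepsilon N(0,1/\varepsilon)$, where the second arguments are variances. Then $\mu_2(k_1)\ge1$ and $E|W|\le4\sqrt\varepsilon$. From (4) and $A(w)\le1/|w|$,

$$\Delta(c)\le c\sqrt\varepsilon-I(K_0)\Big[\{1+c^2/\mu_2(k_0)\}^{1/2}-1\Big],$$

and this is negative for small $\varepsilon$.

**Example 1** (Improvement without condition (2)). Let $k_0=\phi$, the standard normal density. Then $\mu_2(k_0)=1$ and $I(K_0)=R(k_0)=R=1/(2\sqrt\pi)$, so the two sides of (2) are equal. Also

$$g(z)=Re^{-z^2/4}\ge R(1-z^2/4),\qquad\text{whence}\qquad A(w)\ge R(1-w^2/24).$$

Take $k_1(y)=\{\phi(y-1)+\phi(y+1)\}/2$. Then $\mu_2(k_1)=2$ and $\mu_4(k_1)=10$, so $EW^2=4$ and $EW^4=2\mu_4(k_1)+6\mu_2^2(k_1)=44$. By (4),

$$\Delta(c)\ge R\Big\{1+c^2-\frac{11}{24}c^4-\sqrt{1+2c^2}\Big\}=\frac{Rc^4}{24}+O(c^6).$$

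So (5) holds for all small $c$, although (2) fails. Both kernels are smooth and positive on the real line, and they meet all the assumptions of Janssen et al. (2020a). The "only if" parts of their Theorem 1 and Corollary 1 are therefore false when read for a fixed $k_1$.

With the same $k_0$, the choice $k_1=\phi$ gives $\Delta(c)=0$ for all $c$, as their Remark 2 observes. The kernel in Theorem 1(iii) gives $\Delta(c)<0$ for small $c$. Thus all three outcomes can occur when the two sides of (2) are equal.

## Appendix

**Proof of Lemma 1.** Let $Y$ and $Y'$ be independent with distribution function $K$. Their distance is the length of the interval between them, so Tonelli's theorem gives

$$E|Y-Y'|=2\int P(Y\le z<Y')\,dz=4I(K).$$

Let $Z$, independent of $W$, be the difference of two independent variables with density $k_0$. Then $Z$ is symmetric with density $g$, and

$$4I(K_0)=E|Z|,\qquad 4I(K_c)=E|Z+cW| .$$

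By the symmetry of $Z$ and the identity $|z+w|+|z-w|=2\max\{|z|,|w|\}$,

$$E|Z+w|-E|Z|=E\max\{|Z|,|w|\}-E|Z|=\int_{-|w|}^{|w|}(|w|-|z|)\,g(z)\,dz=w^2A(w).$$

Setting $w=cW$ and taking expectations proves (4). The integral lies between $0$ and $|w|$, so $0\le A(w)\le1/|w|$.

Finally,

$$R(k_0)-g(z)=\frac12\int\{k_0(y+z)-k_0(y)\}^2\,dy .$$

The right side is nonnegative. It tends to $0$ as $z\to0$, because translation is continuous in $L^2$ (Folland, 1999, Proposition 8.5). Since $A(w)$ is a weighted average of values of $g$ on $[-|w|,|w|]$, it follows that $A(w)\le R(k_0)$ and that $A(w)\to R(k_0)$ as $w\to0$. ∎
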